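# Lower Complexity Bounds for a Scaled Conjugate Gradient Method for Monotone Nonlinear Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

Wang and Guan combined Andrei's scaled conjugate gradient (SCALCG) direction with the projection step of Solodov and Svaiter, and established convergence without a rate. We bound the number of iterations their method needs to reduce the residual of a globally Lipschitz equation to $\varepsilon$. The worst case has exact order $\varepsilon^{-3}$ for gradients of convex functions and exact order $\varepsilon^{-4}$ for pseudomonotone mappings. For monotone mappings it lies between $\varepsilon^{-10/3}$ and $\varepsilon^{-4}$. The plain residual direction needs only $O(\varepsilon^{-2})$ iterations on all three classes. The lower bounds hold for every choice of the line search parameters. Our examples have at most five variables and depend on $\varepsilon$, but their Lipschitz constants and initial distances are bounded in terms of those parameters alone.

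## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$. Our subject is the cost of solving

$$F(x)=0,\qquad x\in\Omega. \tag{1}$$

The mapping $F$ is called monotone if

$$\langle F(x)-F(y),x-y\rangle\ge0\quad\text{for all }x,y\in R^n, \tag{2}$$

and pseudomonotone if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. Gradients of convex functions are monotone, and monotone mappings are pseudomonotone.

Solodov and Svaiter [1] introduced the hyperplane projection method for monotone equations, and Wang et al. [2] adapted it to convex constraints. Zhang and Zhou [3] used spectral gradient directions in it, and Xiao and Zhu [4] used CG_DESCENT directions. Wang and Guan [5] used Andrei's SCALCG direction [6], with a secant vector shifted in the manner of Li and Fukushima [7]. Their convergence theorem states that $\liminf\|F(x_k)\|=0$. Later work includes a framework with safeguarded directions [8], upper complexity bounds for a subspace method [9], and convergence without Lipschitz continuity [10]. For general first-order methods, Diakonikolas [11] gave residual lower bounds of order $\varepsilon^{-1}$. In minimization, Ding et al. [12] obtained matching bounds for the BFGS method. We know of no published complexity bound for the method of [5].

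We show how far the theorem of [5] can be strengthened. For globally Lipschitz $F$, Theorems 5 and 8 give the following bounds on the worst-case number of iterations.

| Class of $F$ | Upper bound | Lower bound | Feasible set in the example |
|---|---|---|---|
| Gradient of a convex function | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ | a rectangle in $R^4$ |
| Monotone | $\varepsilon^{-4}$ | $\varepsilon^{-10/3}$ | a subspace of $R^5$ |
| Pseudomonotone | $\varepsilon^{-4}$ | $\varepsilon^{-4}$ | $R^2$ |

Thus the standard $O(\varepsilon^{-2})$ estimate for projection methods fails for SCALCG, even on gradient equations. The introduction of [5] treats monotone equations as gradient equations, but the method is polynomially slower in the worst case on the former.

In the examples we prescribe the iterates first and fit a mapping to them afterwards. This technique is familiar from the cycling examples of Dai [13] and the slow examples of Cartis et al. [14]. Interpolation of operators is treated by Ryu et al. [15].

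Section 2 recalls the method and factors its direction. Section 3 contains the upper bounds, and Section 4 the three examples.

## 2. The Method

Write $F_k=F(x_k)$, $\gamma_k=F_{k+1}-F_k$ and $s_k=t_kd_k$, where $t_k$ is the step length. The direction of [5] is given by $d_0=-F_0$ and

$$d_{k+1}=-\theta F_{k+1}+\theta\frac{F_{k+1}^Ts_k}{y_k^Ts_k}y_k-\left[\Big(1+\theta\frac{y_k^Ty_k}{y_k^Ts_k}\Big)\frac{F_{k+1}^Ts_k}{y_k^Ts_k}-\theta\frac{F_{k+1}^Ty_k}{y_k^Ts_k}\right]s_k, \tag{3}$$

where

$$\theta=\frac{s_k^Ts_k}{y_k^Ts_k},\qquad y_k=\gamma_k+\Big(\|F_k\|+\max\Big\{0,-\frac{\gamma_k^Ts_k}{\|s_k\|^2}\Big\}\Big)s_k .$$

Throughout the paper we use the notation

$$r_k=\|F_k\|,\quad h_k=\|s_k\|,\quad e_k=\frac{d_k}{\|d_k\|},\quad c_k=-\frac{\langle F_k,e_k\rangle}{r_k},$$

$$m_k=r_kh_k+\max\{0,\langle\gamma_k,e_k\rangle\},\qquad \tau_k=\frac{\gamma_k-\langle\gamma_k,e_k\rangle e_k}{m_k}.$$

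**Lemma 1.** *With $M_k=I-\tau_ke_k^T$, we have*

$$d_{k+1}=-\frac{h_k}{m_k}M_k^TM_kF_{k+1}. \tag{4}$$

*In particular, $c_k>0$ whenever $F_k\ne0$, and $\gamma_k=0$ implies $d_{k+1}=-F_{k+1}/r_{k+1}$.*

*Proof.* By definition, $y_k=m_k(e_k+\tau_k)$ and $\tau_k\perp e_k$. Hence $\theta=h_k/m_k$, and (3) becomes

$$d_{k+1}=-\theta\big(I-\tau_ke_k^T-e_k\tau_k^T+\|\tau_k\|^2e_ke_k^T\big)F_{k+1}.$$

This is (4), and $M_k$ is invertible. If $\gamma_k=0$, then $M_k=I$ and $\theta=1/r_k$. □

Fix $\xi>0$ and $\rho,\sigma\in(0,1)$, and let $\mathcal T=\{\xi\rho^i:i=0,1,\dots\}$.

**Algorithm 2** (Wang and Guan [5]).

*Step 0.* Take $x_0\in\Omega$, $\varepsilon>0$ and $k=0$.

*Step 1.* If $r_k\le\varepsilon$, terminate. If not, form $d_k$ from (3).

*Step 2.* Put $z_k=x_k+t_kd_k$, where $t_k$ is the largest $t\in\mathcal T$ with

$$-\langle F(x_k+td_k),d_k\rangle\ge\sigma t\|d_k\|^2. \tag{5}$$

*Step 3.* Put $x_{k+1}=P_\Omega[x_k-\alpha_kF(z_k)]$, where $\alpha_k=\langle F(z_k),x_k-z_k\rangle/\|F(z_k)\|^2$.

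*Step 4.* Increase $k$ by one and return to Step 1.

We denote by $N(\varepsilon)$ the index at which the algorithm terminates.

## 3. Complexity Analysis

The upper bounds need the following hypotheses.

*Condition A.*

(1) $F$ is $L$-Lipschitz on $R^n$.

(2) There is a solution $\bar x$ of (1) such that $\|x_0-\bar x\|\le R$ and $\langle F(z),z-\bar x\rangle\ge0$ for all $z\in R^n$.

The last inequality holds at every solution if $F$ is pseudomonotone. If $F$ is the $L$-Lipschitz gradient of a convex function, the standard cocoercivity inequality improves it to

$$\langle F(z),z-\bar x\rangle\ge\|F(z)\|^2/L\quad\text{for all }z\in R^n. \tag{6}$$

In [5] the Lipschitz inequality is stated on $\Omega$, but it is applied at trial points that may lie outside $\Omega$. We therefore assume it everywhere. The analysis in [5] also passes from $F_k^Td_k<0$ to a descent constant independent of $k$, and we do not use that step. Babaie-Kafaki [16] repaired a related point in Andrei's analysis.

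Constants in this section depend only on $L,R,\xi,\rho,\sigma$. The first lemma is standard for projection methods.

**Lemma 3.** *Suppose Condition A holds, and put $p_k=\alpha_k\|F(z_k)\|$. Then $r_k\le LR$, $\sum_kp_k^2\le R^2$, $\|x_{k+1}-x_k\|\le p_k\le h_k$, and*

$$h_k\ge\min\Big\{\xi\|d_k\|,\frac{\rho r_kc_k}{L+\sigma}\Big\},\qquad p_k\ge\frac{\sigma h_k^2}{r_k+Lh_k}. \tag{7}$$

*If (6) holds, then also $\sum_kh_k^2\le LR^2/(2\sigma)$.*

*Proof.* A trial step of length $h$ is accepted whenever $r_kc_k-Lh\ge\sigma h$. This proves that Step 2 is finite and gives the bound on $h_k$. By (5),

$$p_k\|F(z_k)\|=\alpha_k\|F(z_k)\|^2\ge\sigma h_k^2,$$

which gives the lower bound on $p_k$. The Cauchy–Schwarz inequality gives $p_k\le h_k$. Since $P_\Omega$ is nonexpansive, $\|x_{k+1}-x_k\|\le p_k$ and

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-p_k^2-2\alpha_k\langle F(z_k),z_k-\bar x\rangle .$$

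Hence $r_k\le L\|x_k-\bar x\|\le LR$, and both sums are bounded by telescoping. □

For the choice $d_k=-F_k$, (7) bounds $p_k$ below by a multiple of $r_k$, so $N(\varepsilon)=O(\varepsilon^{-2})$. For SCALCG we have the following substitute.

**Lemma 4.** *Suppose Condition A holds. There is a constant $\eta>0$ such that, of any three consecutive iterations, at least one has $h_k>\eta r_k^{3/2}$.*

*Proof.* Call iteration $k$ short if $h_k\le\eta r_k^{3/2}$. Let $k$ be short, and omit this index. Put

$$\nu=Lh/r\le L\eta\sqrt r,\quad \omega=c+\nu,\quad T=\|\tau\|,\quad v=|\langle F_{k+1},e\rangle|.$$

Take $\eta$ so small that $\nu\le1/8$. Then $\|F(z)\|\ge r/2$ and $-\langle F(z),e\rangle\le r\omega$, so $p\le2h\omega$. It follows that

$$\|\gamma\|\le2Lh\omega\le r\omega/4,\qquad \|\gamma\|\le Lh\le r/8.$$

Consequently,

$$\frac r2\le r_{k+1}\le2r,\qquad |v-rc|\le\frac{r\omega}4,\qquad \theta\ge\frac1{r+L},\qquad T\le2L\omega\theta\le\frac{2L\omega}r .$$

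If $Tv\le r_{k+1}/2$, then $\|MF_{k+1}\|\ge r_{k+1}/2$. Since $\|M\|\le1+T$, (4) gives

$$-F_{k+1}^Td_{k+1}\ge\frac{r_{k+1}^2}{4(r+L)},\qquad c_{k+1}\ge\frac1{2(1+T)}. \tag{8}$$

If $Tv>r_{k+1}/2$, then $Tv\le4L\omega^2$ yields

$$\omega^2>r/(16L). \tag{9}$$

For small $\eta$ this implies $\omega\ge2\nu$. Hence $c\ge\omega/2$ and $v\ge r\omega/4$. As $\|MF_{k+1}\|\ge v$, we obtain

$$-F_{k+1}^Td_{k+1}\ge\theta v^2\ge\frac{Tv}{2L\omega}\cdot\frac{r\omega}4\ge\frac{r_{k+1}^2}{32L}.$$

In both cases (7) gives $h_{k+1}\ge\delta r_{k+1}c_{k+1}$, with $\delta>0$ independent of $\eta$.

Now suppose that $k$, $k+1$ and $k+2$ are all short. Then $c_j\le\eta\sqrt{r_j}/\delta$ for $j=k+1,k+2$. At iteration $k+1$ we thus have $\omega\le C\eta\sqrt{r_{k+1}}$, where $C=L+1/\delta$. For small $\eta$ this excludes (9). So (8) applies at that iteration, and

$$1\le2(1+T)c_{k+2}\le\frac{2\sqrt2\,\eta}{\delta}\big(\sqrt{LR}+2LC\eta\big).$$

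This is false for small $\eta$. □

**Theorem 5.** *Suppose Condition A holds and $\varepsilon\le1$. Then $N(\varepsilon)=O(\varepsilon^{-4})$. If (6) also holds, in particular if $F$ is the gradient of a convex function, then $N(\varepsilon)=O(\varepsilon^{-3})$.*

*Proof.* By Lemma 4, at least $\lfloor N(\varepsilon)/3\rfloor$ iterations have $h_k>\eta r_k^{3/2}$ and $r_k>\varepsilon$. Each of them satisfies $h_k^2>\eta^2\varepsilon^3$ and, by (7), $p_k\ge\sigma\eta^2\varepsilon^2/(1+L\eta\sqrt{LR})$. The two sums in Lemma 3 give the claims. □

## 4. Worst-Case Problems

In all three examples we steer the direction by small changes in the length of $F_k$. Put

$$\chi_k=\frac{h_k}{c_k},\qquad a_k=c_k\|d_k\|,\qquad \Phi_q(w)=\frac{(q-1)w(qw^2-1)}{1+q^2w^2}.$$

Note that $\Phi_q(w)\to w$ as $q\to0$ or $q\to\infty$. For $0<q\ne1$, the function $|\Phi_q|$ increases from $0$ to $\infty$ on $[q^{-1/2},\infty)$.

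**Lemma 6.** *Let $u,n$ be orthonormal vectors, $F_{k+1}=r_{k+1}u$, and $e_k=-cu+Sn$ with $c>0$. Call $w=S/c$ the slope of $e_k$, and put $e^\perp=Su+cn$. If $\tau_k=(q-1)we^\perp$, then $d_{k+1}=a_{k+1}(-u+w_{k+1}n)$, where*

$$w_{k+1}=\Phi_q(w),\qquad a_{k+1}=\frac{h_kr_{k+1}}{m_k}\cdot\frac{1+q^2w^2}{1+w^2},\qquad \chi_{k+1}=t_{k+1}a_{k+1}(1+w_{k+1}^2). \tag{10}$$

*The hypothesis on $\tau_k$ holds in the following two cases.*

*(a) $F_k=r_ku$ and $r_{k+1}=r_k(1+\beta\chi_k)$. Here $q=1+\beta$ for $\beta\ge0$, $q=1/(1-\beta)$ for $\beta\le0$, and $h_kr_{k+1}/m_k=(1+\beta\chi_k)\min\{1,q\}$.*

*(b) $F_k=-r_ke_k$ and $r_k\le cr_{k+1}$. Here $q=1+cr_{k+1}/(r_kh_k)$ and $h_kr_{k+1}/m_k=r_{k+1}/r_k$.*

*Proof.* Since $u=-ce_k+Se^\perp$, we have $M_ku=-ce_k+qSe^\perp$. Therefore

$$-M_k^TM_ku=\big(c+q(q-1)Sw\big)e_k-qSe^\perp=(c^2+q^2S^2)\big(-u+\Phi_q(w)n\big),$$

and (10) follows from (4). In case (a), $\gamma_k=r_kh_k\beta(-e_k+we^\perp)$. In case (b), $\gamma_k=(r_k-cr_{k+1})e_k+r_{k+1}Se^\perp$. The stated values follow from the definitions of $m_k$ and $\tau_k$. □

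From now on $\beta$ and $q$ are related as in (a). The next device makes the line search insensitive to small changes in $F$. Let

$$I_1=[-5,-4],\qquad I_2=[-\tfrac12,-\tfrac14],\qquad I_3=[20/\rho,40/\rho].$$

The function $\psi(\beta)=\min\{1,q\}(q-1)^2$ is positive, continuous and nonconstant on each interval. So there is $\lambda_0\in(1,\min\{2,1/\rho\})$ such that $\psi$ takes two values with ratio $\lambda_0$ on each of them. Fix $\delta_0\in(0,0.01)$ such that no integer power of $\rho$ is within a factor $(1+\delta_0)^2/(1-\delta_0)^2$ of $\lambda_0$.

We call $d_k$ *clear at level* $l$ if none of the numbers $\sigma t\|d_k\|/c_k$, $t\in\mathcal T$, lies in $[(1-\delta_0)l,(1+\delta_0)l]$. In that case, a trial point $z$ for which $-\langle F(z),e_k\rangle/c_k$ lies in this interval is accepted exactly when $\sigma t\|d_k\|/c_k<l$.

A *down move* takes $\beta\in I_1$ if $|w_k|<\varepsilon^{-1/2}$, and $\beta\in I_2$ otherwise. An *up move* takes $\beta\in I_3$.

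**Lemma 7.** *Suppose that, for every permitted $\beta$ and up to factors in $[1-\delta_0,1+\delta_0]$,*

$$|w_{k+1}|=|1-1/q|\,|w_k|,\qquad \|d_{k+1}\|/c_{k+1}=\psi(\beta)w_k^2. \tag{11}$$

*Then each move can be chosen so that $d_{k+1}$ is clear at a given level.*

*Suppose also that the first move is down, that it starts from $0<|w|\le\varepsilon^{-1/2}/5$, and that no two up moves are consecutive. Then $|w_k|$ never falls below its initial value, grows geometrically until it reaches $\varepsilon^{-1/2}$, and afterwards stays in $[\varepsilon^{-1/2}/5,\,6\varepsilon^{-1/2}]$.*

*Proof.* Take two values of $\beta$ whose values of $\psi$ have ratio $\lambda_0$. If neither direction were clear, the choice of $\delta_0$ would be contradicted. The three intervals multiply $|w_k|$ by factors in $[3.9,5.1]$, $[0.24,0.51]$ and $[0.9,1.01]$, respectively. This gives the second claim. □

**Theorem 8.** *For every $\xi>0$ and $\rho,\sigma\in(0,1)$ there are $L,R,C>0$ with the following property. For every sufficiently small $\varepsilon$ there are three problems satisfying Condition A for which, respectively,*

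*(1) $F$ is pseudomonotone, $\Omega=R^2$, and $N(\varepsilon)\ge C\varepsilon^{-4}$;*

*(2) $F$ is the gradient of a convex function on $R^4$, $\Omega$ is a rectangle, and $N(\varepsilon)\ge C\varepsilon^{-3}$;*

*(3) $F$ is monotone on $R^5$, $\Omega$ is a subspace, and $N(\varepsilon)\ge C\varepsilon^{-10/3}$.*

The proof consists of Problems 9–11. In each of them we ignore the stopping test and keep $r_k$ above a fixed multiple of a small parameter $\varepsilon$. Rescaling $\varepsilon$ then gives the theorem. The symbols $O$, $\asymp$ and $\gtrsim$ have constants independent of $\varepsilon$, and $b_1,b_2,\dots$ is the standard basis.

We use the following consequence of (2): if $F$ is monotone and (5) fails or is an equality at some $t$, then (5) fails at every larger $t$.

### Problem 9. A pseudomonotone equation

Let $J$ be the rotation of $R^2$ through $\pi/2$, and take

$$F(x)=\varphi(x)Jx,\qquad \varphi>0,\qquad \bar x=0.$$

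This mapping is pseudomonotone because $\langle Jx,y-x\rangle=\langle Jy,y-x\rangle$.

Put $\varrho_k=\|x_k\|$, $n_k=x_k/\varrho_k$ and $u_k=Jn_k$, and write $e_k=-c_ku_k+S_kn_k$. At every trial point $z$,

$$-\langle F(z),e_k\rangle=\varphi(z)\varrho_kc_k. \tag{12}$$

The point $x_{k+1}$ is the projection of $x_k$ onto the line spanned by $z_k$. So the iterate turns clockwise through an angle $\vartheta_k$, where

$$\tan\vartheta_k=\frac{h_kc_k}{\varrho_k+h_kS_k},\qquad \varrho_{k+1}=\varrho_k\cos\vartheta_k. \tag{13}$$

*The first two iterations.* Let $W$ be a large constant. Take $\varrho_0=\sqrt{1+4W^2}$, $\varphi(x_0)=2W/\xi$, $t_0=\xi$ and $\varphi(z_0)=4\sigma W$. This step is accepted, $\varrho_1=1$, and $e_0$ has slope $2W$ in the frame $(u_1,n_1)$. By Lemma 6(b), we can fix $\varphi(x_1)$ so large that $w_1>3W/2$.

Put $\varphi(x_2)=\varepsilon$. As $\varepsilon\to0$ and then $t_1\to0$, we have $\gamma_1\to-F_1$. Hence $m_1\to r_1c_1$, and $q\to0$ in Lemma 6. We can therefore fix $t_1\in\mathcal T$ so that, for all small $\varepsilon$ and with $t_2=\xi$,

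$$\varrho_2>\tfrac34,\qquad \vartheta_0+\vartheta_1<2,\qquad W\le w_2=O(1),\qquad \chi_2\asymp\varepsilon,\qquad \sigma\chi_2\le\varepsilon\varrho_2/2 .$$

Put $\varphi(z_1)=2\sigma\chi_1$, so that $z_1$ is accepted. The four points $x_0,z_0,x_1,z_1$ have norm at least $1$. Neither they nor their values of $\varphi$ depend on $\varepsilon$.

*The later iterations.* For $k\ge2$, put $\varphi(x_{k+1})=\varphi(x_k)(1+\beta_k\chi_k)$. Make a down move if $\varphi(x_k)\ge\varepsilon$, and an up move otherwise. Choose the move so that $d_{k+1}$ is clear at level $\varepsilon\varrho_{k+1}$, and let $t_{k+1}$ be the largest element of $\mathcal T$ giving $\sigma\chi_{k+1}<\varepsilon\varrho_{k+1}$. Continue up to the last index $N$ with $\varrho_N\ge1/2$.

We check inductively that Lemma 7 applies. By (13), $\vartheta_k\asymp h_kc_k$, and so

$$\gamma_k=r_kh_k\big(\beta_ku_{k+1}/c_k+O(c_k)\big),\qquad -\langle u_{k+1},e_k\rangle=c_k(1+O(h_k)).$$

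In the plane $\tau_k$ always has the form required in Lemma 6. The values of $q$ and $h_kr_{k+1}/m_k$ differ from those in case (a) by $O(c_k+\varepsilon)$. Thus (11) holds if $W$ is large and $\varepsilon$ is small.

By (11), $t_k<\xi$ for $k\ge3$, so $\rho\varepsilon/(2\sigma)\le\chi_k\le\varepsilon/\sigma$. A down move multiplies $\varphi(x_k)$ by at least $1-5\varepsilon/\sigma$, and an up move by at least $1+10\varepsilon/\sigma$. Hence no two up moves are consecutive. For $2\le k\le N$ we obtain

$$\varphi(x_k)=\varepsilon+O(\varepsilon^2),\qquad \vartheta_k\asymp\varepsilon c_k^2\gtrsim\varepsilon^2. \tag{14}$$

The radius falls from above $3/4$ to below $1/2$. Therefore Lemma 7 and (13) give

$$1\lesssim\sum_{k=2}^N\vartheta_k^2=O(\varepsilon^2+N\varepsilon^4),$$

so $N\gtrsim\varepsilon^{-4}$. Moreover, $r_k\ge\varepsilon/3$ for $k\le N$.

*Definition of $\varphi$.* We have $\|x_j-x_k\|\gtrsim\varepsilon^2$ for $2\le j<k\le N$. This follows from (14) if the total turn from $x_j$ to $x_k$ is at most $\pi$. Otherwise,

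$$\log(\varrho_j/\varrho_k)\ge\tfrac12\sum_{i=j}^{k-1}\vartheta_i^2\ge\tfrac\pi2\min_i\vartheta_i\gtrsim\varepsilon^2 .$$

Let $\varphi$ be $\varepsilon$ plus disjoint conical bumps that produce the prescribed values. Use a fixed small radius $\kappa$ at $x_0,z_0,x_1,z_1$, and a radius of order $\varepsilon^2$ at $x_2,\dots,x_N$. By (14), $\varphi$ is positive, bounded and Lipschitz uniformly in $\varepsilon$. It is constant outside a fixed disc, so $F$ is uniformly Lipschitz too.

*The line search.* The trial points of iteration 1 with $t>t_1$ form a fixed finite set, disjoint from the four special points and outside the unit disc. For small $\kappa$ we have $\varphi=\varepsilon$ there, so they are rejected.

For $k\ge2$, (12) and (14) show that every trial point outside the four large bumps is accepted or rejected as planned. Suppose that a trial point $z$ in a large bump were accepted. Then $\|z-x_k\|\ge D:=(1-\varrho_2)/2$, and (12) gives $c_k\ge c_*:=\sigma D/\max\varphi$. By Lemma 7 this forces $k=O(1)$, so the turn since $x_2$ is $O(\varepsilon)$. All four special points then satisfy $\langle u_k,\cdot\rangle\ge0$, whereas $\langle u_k,z\rangle\le-Dc_*$. This is impossible if $\kappa<Dc_*$. Theorem 8(1) follows. □

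### Problem 10. A convex gradient equation

We arrange a slow phase of order $\varepsilon^{-1}$ iterations and make it repeat order $\varepsilon^{-2}$ times. Let $c>0$ be a small constant, and let $r_0$ be a power of $\rho$ in $(\rho c\varepsilon/2,c\varepsilon/2]$. Put

$$\zeta=\frac{\rho^2}{256},\qquad \eta=r_0\min\Big\{\frac{\zeta\rho^2}{512},\frac{\sigma\xi}2\Big\},\qquad D=\frac{\rho\eta}{32\sigma},\qquad \mu=2r_0D .$$

The ratio $D/(c\varepsilon)$ is bounded above and below independently of $c$. Take

$$\Omega=[-1,0]\times[-D,D]\times\{0\}^2,\qquad x_0=(0,-D,0,0),\qquad \bar x=(-1,-D,0,0),$$

$$u_+=\zeta b_2+\sqrt{1-\zeta^2}\,b_3,\qquad u_-=2Db_1-\zeta b_2+\nu_3b_3+\nu_4b_4,\qquad g_\pm=\mu b_1+\eta(\pm b_2+b_3+b_4).$$

Here $\nu_3,\nu_4>0$ are determined by $\langle u_+,u_-\rangle=c$ and $\|u_-\|=1$. Then $\eta/2\le\langle g_\pm,u_\pm\rangle\le2\eta$ and $\|g_\pm\|\le2\eta$.

Let $\varphi$ be a convex function on $R$, specified below, such that $\varphi(0)=0$, $\varepsilon/2\le\varphi'\le2\varepsilon$, and $\varphi'$ is $O(1)$-Lipschitz. Consider the five pieces

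$$f_1=\varphi(\langle u_+,x\rangle),\quad f_2=r_0\langle u_-,x\rangle,\quad f_3=\langle g_+,x\rangle,\quad f_4=\langle g_-,x\rangle,\quad f_5=-\mu/2 .$$

We smooth their maximum as in [17]. With $\Delta=\eta D/2$ and $p$ ranging over the probability simplex, set

$$f(x)=\max_p\Big\{\sum_ip_if_i(x)-\frac\Delta2\|p\|^2\Big\},\qquad F=\nabla f .$$

The function $f$ is convex. The maximizer $p(x)$ is the projection of $(f_i(x)/\Delta)_i$ onto the simplex, and $F=\sum_ip_i\nabla f_i$. Since $\|\nabla f_i\|=O(\varepsilon)$ and $\Delta\asymp\varepsilon^2$, the mapping $F$ is $O(1)$-Lipschitz. Also $F=\nabla f_i$ wherever $f_i$ exceeds all other pieces by $\Delta$. We then say that $f_i$ dominates.

Let $x=(X,Y,0,0)\in\Omega$ with $X\ge-1/4$, and put $H=64D/\rho^2$. We have $\zeta H=D/4$ and $2\eta H\le\zeta r_0D/4$. For small $c$, the following statements hold.

(i) If $Y\ge D/2$ and $16D\le h\le H$, then $f_3$ dominates at $x-hu_+$. Indeed, at that point $f_3\ge\mu X-2\eta H$, $f_3-f_4\ge\Delta$, $f_2\le\mu X-\zeta r_0D/2$ and $f_1\le-7\varepsilon D$.

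(ii) If $Y\le-D/2$ and $16D\le h\le H$, then $f_4$ dominates at $x-hu_-$. Here $f_4\ge\mu X-2\eta H$, $f_4-f_3\ge\Delta$, $f_2\le\mu X-15r_0D$ and $f_1\le-\zeta\varepsilon D/4$.

(iii) If $Y=-D$, then $f_2$ dominates within distance $\zeta D/4$ of $x$. Here $f_2\ge\mu X+3\zeta r_0D/4$, $f_3,f_4\le\mu X+2\eta D$ and $f_1\le-\zeta\varepsilon D/4$.

(iv) If $\langle u_+,z\rangle\ge\zeta D/2$ and $\|z-x\|\le4c\varepsilon/(\sigma\rho)$, then $f_1$ dominates at $z$. Here $f_1\ge\zeta\varepsilon D/4$, and the other pieces are $O(c\varepsilon D)$ with a constant independent of $c$.

At $\bar x$ the constant piece dominates, so $F(\bar x)=0$.

Let $h_\pm$ be the largest element of $\mathcal T$ not exceeding $\langle g_\pm,u_\pm\rangle/\sigma$. Then $16D\le h_\pm\le\rho H$ and $h_-\le\xi r_0$. Suppose that $d_k=-u_\pm$ and $\pm Y\ge D/2$. By (i) and (ii), the accepted step has length $h_\pm$, and $F(z_k)=g_\pm$. Before projection, Step 3 changes $Y$ by at least $h_\pm/8\ge2D$. So the next iterate lies on the opposite side, $Y=\mp D$. We call such an iteration a crossing.

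*The slow phase.* Since $d_0=-r_0u_-$ and $r_0$ is a power of $\rho$, iteration 0 is also a crossing. Prescribe $F_1=lu_+$ with $l\in\{\varepsilon,\sqrt{\lambda_0}\,\varepsilon\}$. By Lemma 6(b), $c_1\to c$ as $\varepsilon\to0$, and $\|d_1\|/(c_1l)$ is proportional to $l^2(1+o(1))$. So one of the two choices makes $d_1$ clear at level $l$.

Let $\delta>0$ be a constant that is small compared with $c^2$. Using Lemmas 6(a) and 7, make $P=\lfloor\delta/\varepsilon\rfloor$ down moves with $F_k=r_ku_+$. Keep all directions clear at level $l$, and take the longest steps with $\sigma\chi_k<l$. Then $(1-\delta_0)l\le r_k\le l$.

Whenever $F(z_k)$ is a positive multiple of $u_+$, Step 3 gives $x_{k+1}=x_k-\zeta h_kc_kb_2$, whatever that multiple is. Define the iterates by this formula. Let $\varphi'$ interpolate the values $\varphi'(\langle u_+,x_k\rangle)=r_k$, $1\le k\le P+1$, linearly, and let it be constant beyond these nodes. Its slopes are $|\beta_k|r_k/(\zeta^2c_k^2)=O(1)$, as required.

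By Lemma 7,

$$\sum_{k=1}^{P+1}h_kc_k\le\frac l\sigma\sum_{k=1}^{P+1}c_k^2=O(\varepsilon c^2+\delta\varepsilon)=O(cD),$$

with constants independent of $c$. For small $c$, the iterates therefore keep $Y\ge D/2$, and (iv) covers the trial steps of lengths $h_k$ and $h_k/\rho$. Since the directions are clear, the algorithm follows the prescribed iterates.

*The return.* We have $\gamma_{P+1}=0$. So $d_{P+2}=-u_+$, iteration $P+2$ is a crossing, and $F_{P+3}=r_0u_-$. At that crossing $m_{P+2}\ge\varepsilon/4$ and $\|\tau_{P+2}\|\le1$. Hence (4) gives $\|d_{P+3}\|\le8ch_+$.

For small $c$, all trial points of iteration $P+3$, and also $x_{P+4}$, lie in region (iii). Thus $\gamma_{P+3}=0$ and $d_{P+4}=-u_-$. Iteration $P+4$ is a crossing with the same $s_k$, $F_k$ and $F_{k+1}$ as iteration 0, and the whole process repeats.

Only $X$ differs from one repetition to the next. It changes in three iterations of each repetition, and decreases by $O(\varepsilon^2)$ in each. So there are $\gtrsim\varepsilon^{-2}$ repetitions with $X\ge-1/4$, each longer than $P$. Throughout them $r_k\ge r_0\gtrsim\varepsilon$. Theorem 8(2) follows. □

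### Problem 11. A monotone equation

Here a skew-symmetric term restores the residual without any crossing. In $R^5$ take

$$\Omega=\operatorname{span}\{b_1,b_2,b_3\},\qquad u=b_4,\qquad n=(b_3+b_5)/\sqrt2,\qquad \bar x=\varepsilon b_3,$$

$$B=b_4(\varepsilon b_1+b_2)^T-(\varepsilon b_1+b_2)b_4^T .$$

We prescribe $F$ on a finite set containing $\bar x$, with $F(\bar x)=0$. Put $G=F-B$ and

$$[p,p']=\langle F(p)-F(p'),p-p'\rangle=\langle G(p)-G(p'),p-p'\rangle .$$

It suffices to find $L_0$, independent of $\varepsilon$, such that on this set

$$\|G(p)-G(p')\|^2\le L_0[p,p']. \tag{15}$$

Indeed, (15) says that $I-2G/L_0$ is nonexpansive. By Kirszbraun's theorem [18], a nonexpansive map from a subset of $R^5$ into $R^5$ has a nonexpansive extension to $R^5$. The resulting $F=B+G$ is monotone and $(L_0+2)$-Lipschitz.

Fix $t_0\in\mathcal T$ with $t_0\le1/(2\sigma)$. Below we choose a constant $\bar q$, and then small constants $\kappa$, $q_*$ and $\delta$, in this order.

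*A cycle of directions.* We seek states $(w',\chi')$ and $(w'',\chi'')$, with controls $q'>1>q''$, that follow each other under Lemma 6(a). Put $\chi'=\kappa\varepsilon$, $\chi''=\Lambda\chi'$, $\omega=(w')^{-2}$ and $w''=\Phi_{q'}(w')$. Let $c',c''$ be the cosines of the two states, and let $t',t''$ be their step lengths as determined by (10). We require

$$\Phi_{q''}(w'')=-w',\qquad (1+\beta'\chi')(1+\beta''\chi'')=(1-\varepsilon^2c'^4)(1-\varepsilon^2c''^4),\qquad t'/t''=\rho^{-j}. \tag{16}$$

Divide the first equation by $w'$. Subtract $1$ from both sides of the second, and divide it by $\chi'$. The system is then smooth in $(q',q'',\Lambda,\varepsilon,\omega)$ up to $\varepsilon=\omega=0$, where it reads

$$\Big(1-\frac1{q'}\Big)\Big(\frac1{q''}-1\Big)=1,\qquad q'-1=\Lambda\Big(\frac1{q''}-1\Big),\qquad \frac{(q'-1)^2}{\Lambda q''^3}=\rho^{-j}.$$

The first two equations determine $q''=(q'-1)/(2q'-1)$ and $\Lambda=(q'-1)^2/q'$ nondegenerately. The third becomes

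$$\Gamma(q'):=\frac{q'(2q'-1)^3}{(q'-1)^3}=\rho^{-j}.$$

On $[3,\infty)$ the function $\Gamma$ has positive derivative and is unbounded. Fix an integer $j$ and $\bar q\ge4$ with $\Gamma(\bar q)=\rho^{-j}$. The implicit function theorem now solves (16), continuously in small $(\varepsilon,\omega)$.

We have $t'=\kappa\varepsilon\omega(1+o(1))/q''^3$. So some $\omega\in[\varepsilon^{2/3},2\varepsilon^{2/3}/\rho]$ gives $t'\in\mathcal T$, and hence $t''\in\mathcal T$. For this choice,

$$c'\asymp\varepsilon^{1/3},\qquad \frac{c''}{c'}\to\frac{\bar q}{\bar q-1},\qquad \frac{h''}{h'}\to\bar q-1,\qquad \chi''\le\bar q\kappa\varepsilon. \tag{17}$$

*Entering the cycle.* We construct predecessors of $(w',\chi')$ backwards, all with $\chi=\kappa\varepsilon$. Put $q_{\min}=\rho q_*/2$, and suppose that the current slope satisfies $|w_+|\ge100/q_{\min}^2$. For $q\in[q_{\min},q_*]$, solve $\Phi_q(w)=w_+$ with $|w|>q^{-1/2}$.

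Since $|\Phi_q(w)|\le|w|/q$, we have $q|w|\ge100$. It follows that $|w_+|\ge|w|/(2q)$, and that the factor $a_{k+1}$ in (10) is within one percent of $q^3$. This factor is continuous in $q$ and varies by a ratio greater than $1/\rho$. So some $q$ puts the required step length, which is $O(\varepsilon)$, in $\mathcal T$.

Repeat until $|w|<100/q_{\min}^2$, and number the states forwards. After a reflection we may assume $w_1>0$. The cycle begins at an index $K\asymp\log(1/\varepsilon)$, and

$$100/q_*\le w_1<100/q_{\min}^2,\qquad c_{k+1}\le3q_*c_k\quad(1\le k<K). \tag{18}$$

For $k\ge K$, the steps $s_k=h_k(-c_ku+S_kn)$ have period four.

*The data for $k\ge1$.* Put $r_1=\varepsilon$, $X_1=1$, and

$$r_{k+1}=r_k(1+\beta_k\chi_k),\qquad X_{k+1}=(1-\varepsilon^2c_k^4)X_k,\qquad Y_k=r_k-\varepsilon X_k .$$

Let $x_k=(X_k,Y_k,0,0,0)$ and $z_k=x_k+s_k$. Let $N$ be the last index with $X_N\ge1-\delta$. By (17) and (18),

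$$N\asymp\varepsilon^{-10/3}.$$

By (16), $x_{k+2}$ is a fixed multiple of $x_k$ for $k\ge K$. Also $Y_{k+1}-Y_k=O(\varepsilon^2)$. Hence $Y_k=O(\varepsilon^2\log(1/\varepsilon))$ and $|r_k/\varepsilon-1|\le2\delta$.

Prescribe $F(x_k)=Bx_k=r_ku$ for $1\le k\le N$. For $1\le k<N$, prescribe

$$F(z_k)=v_k+r_kb_4+\sqrt2\,Q_kb_5,\qquad Q_k=\frac{r_k-\sigma\chi_k}{w_k},\qquad v_k=\frac{r_k^2D_k}{\sigma h_k^2}(x_k-x_{k+1}).$$

Here $D_k$ is the smaller root of

$$D=1+2Q_k^2/r_k^2+E_kD^2,\qquad E_k=\frac{r_k^2\|x_k-x_{k+1}\|^2}{\sigma^2h_k^4}=O(\varepsilon^2/c_k^4)=o(1). \tag{19}$$

Then $1\le D_k\le2$, $\|F(z_k)\|^2=r_k^2D_k$ and $-\langle F(z_k),e_k\rangle=\sigma h_k$. So (5) is an equality at $t_k$, and Step 3 produces $x_{k+1}$.

We have $G(x_k)=G(\bar x)=0$. Since $c_k^3\gtrsim\varepsilon$, the first two coordinates of $v_k$ are $O(\varepsilon^2c_k^2)$ and $O(\varepsilon^2/c_k^2)=O(\varepsilon c_k)$. Therefore

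$$G(z_k)=\big(O(\varepsilon^2c_k^2),\,O(\varepsilon c_k),\,0,\,0,\,\sqrt2\,Q_k\big),\qquad \langle v_k,x_k\rangle\ge\frac{\varepsilon^2c_k^2}{2\sigma\bar q^2\kappa^2}. \tag{20}$$

The constants in (20) do not depend on $\delta$. We verify (15) for these data in three cases.

(i) Let $s_k\ne s_j$, and put $c=\max\{c_k,c_j\}$. By (20),

$$[z_k,z_j]=(Q_k-Q_j)(h_kS_k-h_jS_j)+\big(O(\delta)+o(1)\big)\varepsilon^2c^2 .$$

Both $Q_k$ and $h_kS_k$ have the sign of $w_k$ and have order $\varepsilon c_k$. If $w_k$ and $w_j$ have the same sign, then (17) and (18) show that the state with the larger cosine has both quantities larger in absolute value, by factors bounded away from $1$. Here we use that $\kappa$, $q_*$ and $\delta$ are small in terms of $\bar q$. Whatever the signs, the first term is thus $\gtrsim\varepsilon^2c^2$, and (15) holds for small $\delta$. The pairs $(z_k,x_j)$ are covered by replacing $Q_j$ and $h_j$ with zero and taking $c=c_k$.

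(ii) Let $s_k=s_j$ with $K\le k<j$. Then $x_j=\lambda x_k$, $x_{j+1}=\lambda x_{k+1}$ and $r_j=\lambda r_k$ for some $\lambda\in[1-\delta,1)$. Hence $v_j=\lambda^3(D_j/D_k)v_k$. By (19), $D_j$ is a smooth function of $\lambda$ with derivative $o(1)$. It follows that $v_k-v_j=\iota(1-\lambda)v_k$ with $1\le\iota\le4$. So

$$[z_k,z_j]\ge(1-\lambda)^2\langle v_k,x_k\rangle,\qquad \|G(z_k)-G(z_j)\|=O\big((1-\lambda)\varepsilon c_k\big),$$

and (20) gives (15).

(iii) For small $\kappa$, (20) gives $[z_k,\bar x]=\langle v_k,x_k\rangle-\sigma h_k^2\gtrsim\varepsilon^2c_k^2$.

*The first iteration.* For $\lambda\in[\rho/4,1/2]$, put $q=1/(t_0\varepsilon c_1\lambda^2)$. Solve $\Phi_q(w_0)=w_1$ with $w_0>q^{-1/2}$, and let $e_0=-c_0u+S_0n$ have slope $w_0$. Define

$$t_0r_0^2(q-1)=\varepsilon c_0,\qquad h_0=t_0r_0,\qquad F_0=-r_0e_0 .$$

Then $e_0=e_1+o(1)$ and $r_0=\lambda\varepsilon c_1(1+o(1))$. Lemma 6(b) applies with this $q$. It gives the slope $w_1$, and a factor $a_1$ proportional to $\lambda^{-5}(1+o(1))$. By continuity, we can choose $\lambda$ so that the required $t_1$ lies in $\mathcal T$. Set

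$$\ell=\frac{h_0S_0}{\sqrt2},\qquad x_0=x_1-\ell b_3,\qquad z_0=x_0+h_0e_0,\qquad F(z_0)=-\frac{\sqrt2\,\sigma h_0}{S_0}b_3 .$$

Again (5) is an equality, and Step 3 produces $x_1$.

All prescribed values of $G$ are $O(\varepsilon)$. It remains to show that every bracket of distinct points involving $x_0$ or $z_0$ is $\gtrsim\varepsilon^2$. Take $\kappa\le t_0\rho/8$, so that $\sigma h_1\le\sigma h_0\le r_0/2$. Direct calculation gives

$$\begin{aligned}
&[x_0,z_0]=h_0(r_0-\sigma h_0),&&[x_0,x_1]=r_0h_0S_0^2/2,\\
&[z_0,x_1]=\varepsilon h_0c_0,&&[x_0,z_1]=r_0h_0S_0^2/2+h_1(r_0-\sigma h_1)+o(\varepsilon^2),\\
&[z_0,z_1]=\sigma h_1(2h_0-h_1)+o(\varepsilon^2),&&[x_0,\bar x]=r_0S_0(\ell+\varepsilon)/\sqrt2,\\
&[z_0,\bar x]=\sqrt2\,\sigma h_0\varepsilon/S_0 .
\end{aligned}$$

Each of these is $\gtrsim\varepsilon^2$. Finally, let $p\in\{x_0,z_0\}$ and $p'\in\{x_k,z_k\}$ with $k\ge2$. Then

$$[p,p']=[p,x_1]+[p',x_1]-\langle G(p),p'-x_1\rangle-\langle G(p'),p-x_1\rangle .$$

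The first term is $\gtrsim\varepsilon^2c_1^2$, and the second is nonnegative. The last two are controlled by

$$|\langle G(p),x_k-x_1\rangle|\le h_0c_0|r_k-r_1|,\qquad \langle G(p),s_k\rangle=O(\varepsilon c_1h_k),\qquad |\langle G(z_k),p-x_1\rangle|\le|Q_k|h_0 .$$

Since $c_k\le5q_*c_1$, their sum is $O\big((\delta+q_*)\varepsilon^2c_1^2\big)$. The constants in these estimates, including the one for the first term, do not depend on $q_*$ or $\delta$. So $[p,p']\gtrsim\varepsilon^2$ when $q_*$ and $\delta$ are small, and (15) is proved.

The extended $F$ is monotone, so equality in (5) at $t_k$ excludes all longer steps. Algorithm 2 therefore generates $x_0,\dots,x_N$. Since $\|x_0-\bar x\|\le2$ and $r_k\gtrsim\varepsilon$, Theorem 8(3) follows. □

## 5. Conclusions

For globally Lipschitz pseudomonotone equations, the convergence theorem of Wang and Guan can be strengthened to the bound $O(\varepsilon^{-4})$, and this order cannot be improved. For gradients of convex functions the exact order is $\varepsilon^{-3}$. No fixed choice of $\xi$, $\rho$ and $\sigma$ recovers the bound $O(\varepsilon^{-2})$ of the residual direction for all $L$ and $R$.

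We have not determined the exact exponent for monotone equations. It lies in $[10/3,4]$, and so it is strictly larger than the exponent for gradient equations.
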